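\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{indentfirst,enumerate,amsthm,amssymb,amsmath,esint,xcolor,hyperref}

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ksd}{KSD}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{The Sharp Characterization Scope of Stein's Method\\ for Non-smooth Densities on Riemannian Manifolds}
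\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein's method relies on the target being the only distribution that satisfies its Stein identities. We determine when this is true for the weighted Laplacian acting on smooth test functions, on any complete Riemannian manifold of dimension $n\geq3$. Suppose the target has a continuous, positive density whose score is locally in $L^r$. If $r>n-1$, the identities distinguish the target from every distribution for which they make sense; the classical theory requires $r>n$. If $r<n-1$, they can fail completely: arbitrarily close to any smooth target there is one whose identities are satisfied by a dense set of distributions, including distributions supported in any given ball. In that range the identities are guaranteed to distinguish the target from all densities in $L^s$ exactly when $1/r+1/s<1$. In particular, for $n\geq4$, continuity, positivity and finite Fisher information together do not imply Stein's characterization, and the Friedrichs extension of Qu and Vemuri cannot be replaced by smooth test functions.
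\end{abstract}

\section{Introduction}

Stein's method \cite{stein} compares a distribution $Q$ with a target $P$ by checking how nearly $Q$ satisfies a family of identities known to hold for $P$. On a Riemannian manifold the usual identities come from the generator of the Langevin diffusion \cite{barbour,barp,le}. They involve the score of $P$ but not its normalizing constant, which makes them attractive in geometric statistics.

Such comparisons presuppose that no other distribution satisfies the identities exactly. For smooth positive densities on complete manifolds this is a theorem. In this paper we find how rough the density may be before it becomes false.

\subsection{Context}

Let $(M,g)$ be a connected, complete Riemannian manifold without boundary, of dimension $n\geq3$, with volume measure $v$. For $1<r<\infty$, let $\cT_r$ be the set of probability measures
$$dP\propto e^{-\phi}dv,\qquad \phi\in C(M)\cap W^{1,r}_{\loc}(M).$$
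These targets have continuous, strictly positive densities, and their score $-\nabla\phi$ is locally in $L^r$. The Stein operator is
$$\cL_Pf=\Delta f-g(\nabla\phi,\nabla f)=e^{\phi}\Div(e^{-\phi}\nabla f).$$
We call $(\cL_P,C_c^\infty(M))$ the \emph{smooth Stein pair}, and write $Q(f)=\int f\,dQ$.

\begin{definition}[Characterization scope]
A probability measure $Q$ is \emph{admissible} if $Q\ll P$ and $|\nabla\phi|\in L^1_{\loc}(Q)$. Let $\cZ(P)$ be the set of admissible $Q$ such that
\begin{equation}\label{stein}
Q(\cL_Pf)=0\qquad\text{for all } f\in C_c^\infty(M).
\end{equation}
The smooth Stein pair has \emph{scope $L^s$} if $P$ is the only $Q\in\cZ(P)$ with $\frac{dQ}{dP}\in L^s(P)$.
\end{definition}

Since $\nabla\phi$ is defined only almost everywhere, admissibility is just what is needed for \eqref{stein} to have a meaning. Thus scope $L^1$, that is $\cZ(P)=\{P\}$, is the largest possible scope.

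The term characterization scope is due to Qu and Vemuri \cite{QV}, whose theme is that the scope grows with the regularity of the target. For $P\in\cT_2$ they obtain scope $L^2$ after replacing $\cL_P$ by its Friedrichs extension, whose domain is not explicit \cite[Theorems 3.1 and 3.2]{QV}. For the smooth pair they obtain scope $L^2$ when the density is locally Lipschitz \cite[Theorem 3.4]{QV}. This leaves two questions. What is the exact trade-off between regularity and scope? And is the extension really needed?

\subsection{Prior Works on the Characterization Problem}

Barp et al.\ \cite{barp} and Le et al.\ \cite{le} treat sufficiently smooth targets on manifolds. The later work \cite{QV2} treats locally Lipschitz densities with a first order operator.

Identity \eqref{stein} is also a stationary Fokker--Planck--Kolmogorov equation. The theory of Bogachev, Krylov, R\"ockner and their coauthors \cite{BKRS,BRW} gives $\cZ(P)=\{P\}$ for $r>n$, and $n$ is the exponent singled out by scaling. For $r\leq n$, the results we know of impose extra integrability on $Q$. Lee \cite[Theorem 4.1]{Lee} assumes a locally square integrable density when $r=n$, and a locally bounded one below that. Liskevich and Semenov \cite{LS} prove essential self-adjointness on $\R^n$ when $|\nabla\phi|\in L^4(P)$, which gives scope $L^2$; see also \cite{Eberle}.

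On the negative side, Serrin \cite{Serrin} and Jin, Maz'ya and Van Schaftingen \cite{JMV} constructed pathological solutions of $\Div(A\nabla u)=0$. Their coefficients are anisotropic and their solutions change sign. Astala, Faraco and Sz\'ekelyhidi \cite{AFS} obtained planar examples with scalar but discontinuous coefficients. The work closest to our negative result is that of L\"u \cite[Theorems 1.5 and 1.7]{Lu}. He produces several stationary probability solutions by adding a \emph{divergence-free} drift in $L^r$, $r<n-1$, using the concentrated tubes of Modena and Sz\'ekelyhidi \cite{MS}. The drift of $\cL_P$ must be a gradient, so that construction does not apply here.

\subsection{Our work}

We answer both questions, leaving aside the single exponent $r=n-1$.

\begin{itemize}
\item {\bf Full scope below the scaling exponent:} If $r>n-1$, then $\cZ(P)=\{P\}$ for every $P\in\cT_r$. No curvature, tail or spectral gap condition is needed.

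\item {\bf Collapse of the characterization:} If $r<n-1$, every smooth target is a limit of targets $P\in\cT_r$ for which $\cZ(P)$ is dense in total variation among all $Q\ll P$.

\item {\bf The exact trade-off:} For $r<n-1$, scope $L^s$ is guaranteed if and only if $1/r+1/s<1$. Failure includes the case of equality. For $n\geq4$ it therefore includes $r=s=2$, which is the setting of \cite{QV}.
\end{itemize}

The standard tools are collected in \S\ref{Background}. The results and their applications are in \S\ref{Main}, and \S\ref{Conc} lists what remains open. The proofs are in Appendix \ref{App}.

\section{Desiderata: Elliptic Estimates and Subsolutions}\label{Background}

We write $r'=r/(r-1)$, $\|\cdot\|_p$ for the norm of $L^p(v)$, and $\fint$ for an average. If $B$ is a ball, $cB$ is the concentric ball with $c$ times the radius. Matrices carry the Hilbert--Schmidt norm.

\begin{proposition}\label{Ell}
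Let $D$ be a smooth bounded domain, $D'\Subset D$, and $A$ a bounded, symmetric, uniformly elliptic matrix field. Suppose $u\in H^1(D)$ solves $\Div(A\nabla u)=f+\Div F$ with $f,F$ bounded.
\begin{enumerate}
\item For some $a>0$, $\|u\|_{C^a(D')}\leq C(\|u\|_2+\|f\|_\infty+\|F\|_\infty)$. If $u\in H^1_0(D)$, then $\|u\|_{C^a(\overline D)}\leq C(\|f\|_\infty+\|F\|_\infty)$. Here $a$ and $C$ depend on $A$ only through its ellipticity constants.
\item Let $F=0$. Then $\|\nabla u\|_{L^p(D')}\leq C(\|\nabla u\|_2+\|f\|_\infty)$ for every $p<\infty$ if $A$ is uniformly continuous, and for $p=\infty$ if $A$ is Lipschitz. Here $C$ also depends on the modulus of continuity.
\end{enumerate}
\end{proposition}
\begin{proof} See \cite[Theorems 8.16, 8.24, 8.29, 8.32]{GT} and \cite[Chapter 7]{GM}. The same statements hold on relatively compact smooth domains of $M$.
\end{proof}

\begin{proposition}\label{Sub}
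Let $L=\Delta-g(\nabla\tilde\phi,\nabla\,\cdot\,)$, with $\tilde\phi$ and $h$ smooth. For continuous $\psi$, the distributional inequality $L\psi\geq h$ is preserved under finite maxima and locally uniform limits. If $\psi\geq0$ satisfies it on $\{\psi>0\}$, and $\psi>0$ on $\supp h$, then $\psi$ satisfies it on $M$.
\end{proposition}
\begin{proof} The first assertion is classical, since distributional and viscosity subsolutions coincide \cite{Ishii}. For the second, apply the first locally to $\max(\psi,\eps)$ on $M\setminus\supp h$ and let $\eps\downarrow0$.
\end{proof}

\section{Main Results}\label{Main}

\noindent\fcolorbox{black}{lightgray}{\parbox{0.97\textwidth}{
For which $r$ and $s$ does the smooth Stein pair of every $P\in\cT_r$ have scope $L^s$?}}
\medskip

The answer depends on $M$ only through its dimension.

\begin{theorem}\label{Scope}
Let $1<r<\infty$, $r\neq n-1$, and $1\leq s\leq\infty$. The smooth Stein pair has scope $L^s$ for every $P\in\cT_r$ if and only if
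$$r>n-1\qquad\text{or}\qquad \frac1r+\frac1s<1 .$$
\end{theorem}
\begin{proof} Sufficiency is Theorem \ref{Full}. Necessity follows from Theorem \ref{Collapse}, because $L^{r'}(P)\subset L^s(P)$ for $s\leq r'$.
\end{proof}

\subsection{Collapse of the Characterization}

\begin{theorem}\label{Collapse}
Let $1<r<n-1$ and $\eps>0$, and let $\phi_0$ be smooth with $e^{-\phi_0}$ integrable. There is a target $P\in\cT_r$, $dP\propto e^{-\phi}dv$, with
$$\|\phi-\phi_0\|_\infty+\|\nabla\phi-\nabla\phi_0\|_r<\eps$$
and the following property. The compactly supported $Q\in\cZ(P)$ with $\frac{dQ}{dP}\in L^{r'}(P)$ are dense in total variation among all probability measures absolutely continuous with respect to $P$. Moreover, every nonempty open set contains the support of one of them.
\end{theorem}
\begin{proof} See Appendix \ref{PrfCollapse}.
\end{proof}

The density $U=dQ/dP$ must solve $\Div(e^{-\phi}\nabla U)=0$. We start from any $U$ and allow an error in the flux. As in \cite{MS,Lu}, the error is moved into thin tubes. A divergence-free drift along the tubes would cancel it at once, but the gradient of a bounded potential cannot point one way along a whole tube with the required strength. Instead we let $\phi$ oscillate with a small amplitude $\delta$, which removes a fraction of order $\delta$ of the error. Each repetition resets $\phi$ on still thinner tubes, so the gains compound while the amplitudes do not add up. This is what keeps the density continuous.

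\begin{corollary}\label{Fried}
Let $n\geq4$ and let $P$ be given by Theorem \ref{Collapse} with $r=2$. Then $\cL_P$ is not essentially self-adjoint on $C_c^\infty(M)\subset L^2(P)$. The Friedrichs Stein pair of $P$ has scope $L^2$, but no Stein class contained in $C^2(M)$ does.
\end{corollary}
\begin{proof} The densities in Theorem \ref{Collapse} lie in $\ker\cL_P^*$, whereas every element of the kernel of the Friedrichs extension has zero gradient. The statement on the Friedrichs pair, with initial domain $C_c^\infty(M)+\R$, is \cite[Theorems 3.1 and 3.2]{QV}. For compactly supported $Q$, identity \eqref{stein} extends to all $f\in C^2(M)$ by approximation.
\end{proof}

\subsection{Characterization Scope of the Smooth Stein Pair}

\begin{theorem}\label{Full}
Let $P\in\cT_r$ and $Q\in\cZ(P)$. Then $Q=P$ in each of the following cases:
\begin{enumerate}[(C1)]
\item $r>n-1$;
\item $\frac{dQ}{dP}\in L^s_{\loc}(P)$ for some $s>r'$.
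\end{enumerate}
\end{theorem}
\begin{proof} See Appendices \ref{PrfLem} and \ref{PrfFull}.
\end{proof}

Case (C2) is a duality argument in the spirit of Hager and Ross \cite{HR}. The substance is (C1). There we know only that $|\nabla\phi|\in L^1_{\loc}(Q)$, so test functions need bounded gradients, and solutions of Stein's equation $\cL_Pf=h$ need not have them. Since $Q\geq0$, however, it is enough to solve the \emph{inequality} $\cL_Pf\geq h$ when $P(h)<0$. We show that this inequality has uniformly Lipschitz solutions along smooth approximations of $P$. The freedom in the inequality is spent on adding subharmonic functions that decrease in the direction of the current gradient, wherever the score concentrates.

\begin{corollary}
Let $P\in\cT_r$ with $r>n-1$, and let $dQ_k=\varrho_k\,dP$ be probability measures. Suppose that, with respect to $P$, the $\varrho_k$ are uniformly integrable and the $\varrho_k|\nabla\phi|$ are uniformly integrable on compact sets. Then
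$$Q_k\xrightarrow{w.}P\iff Q_k(\cL_Pf)\to0\quad\text{for all } f\in C_c^\infty(M).$$
\end{corollary}
\begin{proof} By the Dunford--Pettis theorem, every subsequence has a further subsequence with $\varrho_k\rightharpoonup\varrho$ in $L^1(P)$. Splitting at $\{|\nabla\phi|\leq\lambda\}$ with $\lambda$ large shows that $Q=\varrho P$ is admissible and that $Q_k(\cL_Pf)\to Q(\cL_Pf)$. By (C1), each side of the equivalence says that all such limits $\varrho$ equal $1$.
\end{proof}

\subsection{Applications}

\begin{example}[Almost Gaussian targets]
Take $M=\R^n$, $n\geq4$, $r=2$ and $\phi_0=|x|^2/2$ in Theorem \ref{Collapse}. The density of $P$ is continuous, is within a factor $e^{\pm2\eps}$ of the Gaussian density, and has finite Fisher information. Yet every ball supports some $Q\in\cZ(P)$. By the superposition principle \cite{Tre}, the Langevin equation $dX_t=-\nabla\phi(X_t)dt+\sqrt2\,dW_t$ has a weak solution with $X_t\sim Q$ for all $t$. This solution never leaves the ball.
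\end{example}

\begin{example}[Kernel Stein discrepancy]
Let $M$ be compact and let $\mathcal H$ be a reproducing kernel Hilbert space embedded in $C^2(M)$. As in \cite{barp,QV}, put $\ksd(Q,P)=\sup_{\|f\|_{\mathcal H}\leq1}Q(\cL_Pf)$. If $r>n-1$ and $\mathcal H$ is dense in $C^2(M)$, then $\ksd(Q,P)=0$ forces $Q=P$ for all admissible $Q$. For the targets of Theorem \ref{Collapse}, $\ksd(\cdot,P)$ vanishes on a dense set for every choice of kernel.
\end{example}

\begin{example}[Distributions concentrated near a curve]
Let $M$ be compact, let $\Sigma\subset M$ be a smooth embedded closed curve, and let $\phi=d(\cdot,\Sigma)^a$ with $0<a<1$. Then $P\in\cT_r$ exactly when $r(1-a)<n-1$. The classical condition $r>n$ requires $a>1/n$, whereas (C1) applies for every $a$.
\end{example}

\section{Conclusion}\label{Conc}

For continuous positive densities, the validity of Stein's characterization changes at the exponent $n-1$, one below the scaling exponent. Above it the smooth Stein pair has the largest possible scope. Below it, the guaranteed scope is $L^s$ precisely for $s>r'$. We have not settled the borderline case $r=n-1$, $s\leq r'$, which includes finite Fisher information in dimension three. Surfaces, manifolds with boundary and discontinuous densities are also not covered.

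\appendix
\section{Proofs of Theorems}\label{App}

\subsection{Proof of Theorem \ref{Collapse}}\label{PrfCollapse}

Fix $1<r<n-1$. A \emph{triple} $(\phi,U,R)$ on an open set $\Omega\Subset M$ consists of $\phi\in C^\infty(M)$, a function $0\leq U\in C_c^\infty(\Omega)$, and an integrable vector field $R$ vanishing outside $\Omega$, such that
$$\Div(e^{-\phi}\nabla U+R)=0\quad\text{in the sense of distributions on } M.$$

\begin{lemma}\label{Step}
Let $\phi_*$ be smooth, $0<\delta\leq1$ and $\tau>0$. Let $(\phi,U,R)$ be a triple with $|\phi-\phi_*|\leq\delta$. There is a triple $(\phi+\alpha,U+u,R')$ with $u\geq0$, $\alpha\in C_c^\infty(\Omega)$, $|\phi+\alpha-\phi_*|\leq\delta$ and
$$\|R'\|_1\leq(1-\tfrac\delta7)\|R\|_1,\qquad
\|\nabla\alpha\|_r^r\leq C\tau^r\delta\|R\|_1,\qquad
\|u\|_{r'}^{r'}\leq C\tau^{-r'}\delta\|R\|_1 .$$
The supports of $\alpha$ and $u$ can be taken of arbitrarily small volume. The constant $C$ depends only on $n$, $r$ and an upper bound for $\phi_*$ on $\Omega$.
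\end{lemma}

\begin{proof}
Assume $R\neq0$ and let $\theta>0$ be small. In a chart, write $G=\sqrt{\det(g_{ij})}$.

\emph{Step 1: boxes.} We can approximate $R$ within $\theta$ in $L^1$ by a finite sum $\sum T$ of fields on disjoint coordinate boxes $I\times D\subset\Omega$, each of the form
$$T=c\,G^{-1}\eta(x_1)\mathbf 1_D(x')\,\partial_1 .$$
Here $c>0$, $I$ is an interval, $D\subset\R^{n-1}$ is a cube, and $|g_{ij}-\delta_{ij}|\leq\theta$ on the box. The function $\eta\in C_c^\infty(I)$ satisfies
$$0\leq\eta\leq1,\qquad \int\eta\geq\frac{|I|}2,\qquad \diam(D)\int|\eta'|\leq\theta\int\eta .$$
To see this, approximate $R$ by a continuous field. Cover most of the set where that field is nonzero by disjoint small open sets, with nearly isometric charts in which it is nearly $c\,\partial_1$. Fill most of each set with cubes, and take $\eta$ close to $1$ in $L^1(I)$. Finally subdivide $D$, keeping $\eta$ fixed.

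\emph{Step 2: tubes.} Fix a box, centre $D$ at $0$, and put $F=c|D|$. Then $\|T\|_1=(1+O(\theta))F\int\eta$. Let $\zeta$ be a fixed smooth probability density supported in the unit ball of $\R^{n-1}$. For small $\rho$ put
$$\zeta_\rho(x')=F\rho^{1-n}\zeta(x'/\rho),\qquad T_\rho=G^{-1}\eta\,\zeta_\rho\,\partial_1 .$$
The measures $c\mathbf 1_D\,dx'$ and $\zeta_\rho\,dx'$ have the same mass. Transport the first to the second along segments, using the product coupling. This gives an integrable field $Y$, vanishing outside $D$, with $\Div_{x'}Y=c\mathbf 1_D-\zeta_\rho$ and $\int|Y|\leq F\diam D$. Hence $S=G^{-1}\eta'Y$ satisfies
$$\Div T=\Div(T_\rho+S),\qquad \|S\|_1\leq C\theta\|T\|_1 .$$

\emph{Step 3: oscillation.} Define $\lambda$ by
\begin{equation}\label{lam}
(\delta\lambda)^r\rho^{n-1}=\tau^r\delta F .
\end{equation}
Since $r<n-1$, we have $\lambda\rho\to\infty$ as $\rho\to0$. Let $\chi=\tilde\eta(x_1)\tilde\zeta(x'/\rho)$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $\supp(\eta\zeta_\rho)$ and supported in $I\times\{|x'|<2\rho\}$. On the box set
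$$u=\frac{e^{\phi_*}}{3\lambda G}\,\eta\,\zeta_\rho\,(1+\sin\lambda x_1),\qquad
\alpha=\chi\,(\phi_*-\phi-\delta\cos\lambda x_1).$$
Do this in every box, and put $u=\alpha=0$ elsewhere. Then $u\geq0$ and $|\phi+\alpha-\phi_*|\leq\delta$, and we obtain a triple by setting
$$R'=\Big(R-\sum T\Big)+\sum(T_\rho+S)-e^{-\phi-\alpha}\nabla u+(e^{-\phi}-e^{-\phi-\alpha})\nabla U .$$

The last term tends to $0$ in $L^1$ as $\rho\to0$. On $\supp u$ we have $\phi+\alpha=\phi_*-\delta\cos\lambda x_1$. Thus in each box, up to an $L^1$ error of at most $C\theta\|T\|_1+O(1/(\lambda\rho))$,
$$T_\rho-e^{-\phi-\alpha}\nabla u=m(\lambda x_1)\,T_\rho,\qquad m(t)=1-\tfrac13e^{\delta\cos t}\cos t .$$
The function $m$ is positive. Its mean over a period is $1-\frac13\fint\sinh(\delta\cos t)\cos t\,dt\leq1-\delta/6$. Consequently
$$\limsup_{\rho\to0}\|R'\|_1\leq\theta+(1-\tfrac\delta6+C\theta)(\|R\|_1+\theta).$$
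This gives the first estimate when $\theta$, and then $\rho$, are small.

For small $\rho$ we have $|\nabla\alpha|\leq C\delta\lambda$, since the other terms are $O(1/\rho)=o(\lambda)$. By \eqref{lam} and the identity $(r-1)(r'-1)=1$, in each box
\begin{align*}
\int|\nabla\alpha|^r&\leq C(\delta\lambda)^r\rho^{n-1}|I|=C\tau^r\delta F|I|,\\
\int u^{r'}&\leq C(F\rho^{1-n}/\lambda)^{r'}\rho^{n-1}|I|=C\tau^{-r'}\delta F|I| .
\end{align*}
Since $\sum F|I|\leq C\|R\|_1$, the other two estimates follow.
\end{proof}

\begin{lemma}\label{Block}
For any triple $(\phi,U,R)$ and any $\tau,\eps'>0$, there is a triple $(\phi+\alpha,U+u,R')$ with $u\geq0$, $\alpha\in C_c^\infty(\Omega)$ and
$$\|\alpha\|_\infty,\ \|u\|_1,\ \|R'\|_1\leq\eps',\qquad
\|\nabla\alpha\|_r\leq C\tau\|R\|_1^{1/r},\qquad
\|u\|_{r'}\leq C\tau^{-1}\|R\|_1^{1/r'} .$$
The constant $C$ depends only on $n$, $r$ and an upper bound for $\phi$ on $\Omega$.
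\end{lemma}

\begin{proof}
Assume $R\neq0$. Apply Lemma \ref{Step} repeatedly until the error is at most $\eps'$, always with $\delta=\min(\eps',1)$ and with $\phi_*$ equal to the original $\phi$. The total change of $\phi$ is at most $\delta$, and the successive errors satisfy $\sum_j\delta\|R_j\|_1\leq7\|R\|_1$.

If $f$ is bounded and $f'$ vanishes outside a set $E$, then
$$\|f+f'\|_p^p\leq\|f\|_p^p+\big(\|f'\|_p+\|f\|_\infty v(E)^{1/p}\big)^p .$$
So if each new support is small enough, $\|\nabla\alpha\|_r^r$ and $\|u\|_{r'}^{r'}$ exceed $\sum\|\nabla\alpha_j\|_r^r$ and $\sum\|u_j\|_{r'}^{r'}$ by as little as we please. This gives the last two bounds. The bound on $\|u\|_1$ follows from H\"older's inequality, since $\supp u$ has arbitrarily small volume.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Collapse}]
Assume $\eps<1$ and put $\eps_k=2^{-k-2}\eps$ for $k\geq1$. Choose open sets $\Omega_i\Subset M$ and nonzero functions $0\leq\varrho_i\in C_c^\infty(\Omega_i)$ with two properties: the $\varrho_i$ are dense in the positive cone of $L^1(e^{-\phi_0}v)$, and every nonempty open set contains some $\overline\Omega_i$. Let $C_i$ be the constant of Lemma \ref{Block} on $\Omega_i$ for potentials at most $\phi_0+1$. Let $i(1),i(2),\dots$ visit every index infinitely often.

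After stage $k$ we will have a smooth $\phi_k$ and, for each index $i$ visited so far, a triple $(\phi_k,U_i,R_i)$ on $\Omega_i$ with
\begin{equation}\label{inv}
C_i\big(\|R_i\|_1^{1/r}+\|R_i\|_1^{1/r'}\big)<\eps_l,\qquad\text{where $l$ is the latest visit to $i$.}
\end{equation}
At stage $k$ let $i=i(k)$. If $i$ is new, start from the triple $(\phi_{k-1},\varrho_i,-e^{-\phi_{k-1}}\nabla\varrho_i)$ and choose $\tau$ with $C_i\tau\|R_i\|_1^{1/r}\leq\eps_k$. Otherwise take $\tau=1$. Apply Lemma \ref{Block} to the $i$th triple and put $\phi_k=\phi_{k-1}+\alpha$. For every other visited index $j$, add $(e^{-\phi_{k-1}}-e^{-\phi_k})\nabla U_j$ to $R_j$, so that it remains a triple. If $\eps'$ is small enough, then \eqref{inv} holds for all visited indices, $\|\alpha\|_\infty\leq\eps_k$, and $\int ue^{-\phi_0}dv\leq\eps_k$.

By \eqref{inv}, a repeated visit has $\|\nabla\alpha\|_r+\|u\|_{r'}\leq\eps_l$, where $l$ is the preceding visit to the same index. Each $l$ occurs in this way only once. Hence
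$$\sum_k\big(\|\phi_k-\phi_{k-1}\|_\infty+\|\nabla\phi_k-\nabla\phi_{k-1}\|_r\big)\leq3\sum_k\eps_k<\eps .$$
Let $\phi=\lim\phi_k$. For each $i$, the errors $R_i$ tend to $0$ in $L^1$, and $U_i$ converges in $L^{r'}$ to some $U_i^\infty\geq\varrho_i$ vanishing outside $\Omega_i$. For $f\in C_c^\infty(M)$, every stage satisfies
$$\int U_i\,\big(\Delta f-g(\nabla\phi_k,\nabla f)\big)\,e^{-\phi_k}dv=\int g(R_i,\nabla f)\,dv .$$
H\"older's inequality lets us pass to the limit, so $P(U_i^\infty\cL_Pf)=0$. The normalization of $U_i^\infty P$ therefore belongs to $\cZ(P)$. Finally,
$$\int(U_i^\infty-\varrho_i)e^{-\phi_0}dv\leq\sum_{k:\,i(k)=i}\eps_k\to0\qquad(i\to\infty).$$
Since $\phi-\phi_0$ is bounded, the $U_i^\infty$ are dense in the positive cone of $L^1(P)$.
\end{proof}

\subsection{Two Lemmas for Theorem \ref{Full}}\label{PrfLem}

The first lemma is the heart of the proof. Given a smooth function touching $\psi$ from below, it finds another one that has almost the same subsolution property and has controlled slope. The bound uses no derivative of the coefficients beyond their $W^{1,r}$ norm.

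\begin{lemma}\label{Contact}
Let $n-1<r<n$. There is $\delta=\delta(n,r)>0$, and for each $N\geq1$ there is $\Gamma=\Gamma(n,r,N)$, with the following property. On the closed unit ball $\overline B_0\subset\R^n$, let $A$ be a smooth symmetric matrix field, $w$ a smooth function and $\psi$ a continuous function. Put $\cA=\Div(A\nabla\,\cdot\,)$. Assume that
$$|A-I|\leq\delta,\qquad\int_{B_0}|\nabla A|^r\leq N,\qquad\int_{B_0}|\nabla w|^2\leq N,\qquad|\cA w|\leq N,$$
and that $\psi-w$ attains its minimum at $0$. Then there are a point $x\in B_0$ and a function $\varphi$, smooth near $x$, such that $\psi-\varphi$ has a local minimum at $x$ and
$$|\nabla\varphi(x)|\leq\Gamma,\qquad\cA\varphi(x)\geq\cA w(x)-\tfrac1N,\qquad(\psi-w)(x)\leq(\psi-w)(0)+1 .$$
\end{lemma}

\begin{proof}
Put $\gamma=(r-n+1)/4\in(0,\frac14)$ and $d\mu=(1+|\nabla A|^r)dx$. We use a large constant $K$ and small constants $\kappa,\eta,\beta_*,\delta$. They are chosen in this order and depend only on $n$ and $r$.

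\emph{Step 1: a monotone subharmonic function.} For a unit vector $e$ let
$$\langle y\rangle=(1+|y|^2)^{1/2},\qquad z(y)=\langle y\rangle-e\cdot y>0,\qquad\Phi_e=z^\gamma .$$
We have $e\cdot\nabla z=-z/\langle y\rangle$, $|\nabla z|^2\leq2z/\langle y\rangle$ and $\Delta z\geq(n-1)/\langle y\rangle$. Hence $\Delta\Phi_e\geq\gamma(n-3+2\gamma)z^{\gamma-1}/\langle y\rangle$. As $n\geq3$, there is $c_0=c_0(n,r)>0$ with
\begin{equation}\label{kernel}
\Delta\Phi_e\geq c_0\mathbf 1_{\{|y|\leq2\}},\qquad -e\cdot\nabla\Phi_e\geq c_0\mathbf 1_{\{|y|\leq2\}}\qquad\text{on }\R^n .
\end{equation}
Also $0<\Phi_e(y)\leq5K^\gamma$ for $|y|\leq2K$. We require $c_0K^\gamma\geq800n$.

\emph{Step 2: excess decay.} For a ball $b$ of radius $\rho$ and a smooth $f$, put $A_b=\fint_bA$ and
$$V(f,b)=\fint_b\nabla f,\qquad \omega(b)=\Big(\fint_b|A-A_b|^2\Big)^{1/2}\leq\delta,$$
$$E(f,b)=\Big(\fint_b|\nabla f-V(f,b)|^2\Big)^{1/2}+K^n\rho\sup_b|\cA f| .$$
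If $b'\subset\frac12b$ is a ball of radius $\rho/K$, then
\begin{equation}\label{decay}
E(f,b')\leq\tfrac14E(f,b)+K^n\omega(b)|V(f,b)|,\qquad|V(f,b')-V(f,b)|\leq K^nE(f,b).
\end{equation}
The second inequality is immediate. The first is Campanato's comparison argument. Write $V=V(f,b)$ and $E=E(f,b)$, and let $\Div(A_b\nabla f_0)=0$ in $b$ with $f_0=f$ on $\partial b$. The energy estimate gives
$$\Big(\fint_b|\nabla(f-f_0)|^2\Big)^{1/2}\leq C\big(\omega(b)|V|+\delta E+K^{-n}E\big).$$
Moreover $\sup_{\frac12b}|D^2f_0|\leq C\rho^{-1}(\fint_b|\nabla f_0-V|^2)^{1/2}$. Therefore
$$E(f,b')\leq C\big(K^{-1}+K^{n/2}\delta\big)E+CK^{n/2}\omega(b)|V|$$
with $C=C(n)$, which gives \eqref{decay}.

\emph{Step 3: the induction.} Let $t_j=K^{-j}$. We construct nested balls $B_j=B(x_j,t_j)$, functions $\varphi_j\in C^\infty(\overline B_j)$, and numbers $\Lambda_j>0$ and $0<\beta_j\leq\beta_*$. With $d_j=\beta_j\Lambda_j$, they will satisfy:
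\begin{enumerate}[(a)]
\item $\psi-\varphi_j$ attains its minimum over $\overline B_j$ at $x_j$;
\item $\cA\varphi_j\geq\cA w-1/N+2nd_j/t_j$ on $B_j$;
\item $E(\varphi_j,B_j)\leq\eta\Lambda_j$;
\item $\|\varphi_j\|_b:=|V(\varphi_j,b)|+2K^nE(\varphi_j,b)\leq\Lambda_j$ for all $b=B(x,\kappa t_j)$ with $x\in\frac12B_j$.
\end{enumerate}
Start with $x_0=0$ and $\varphi_0=w$. Take $\Lambda_0=\Lambda_0(n,r,N)$ so large that (c) and (d) hold, and put $\beta_0=\min\{\beta_*,1/(2nN\Lambda_0)\}$.

Suppose (a)--(d) hold for $j$. Put $p=V(\varphi_j,B_j)$ and $e=p/|p|$, with $e$ any unit vector if $p=0$. Let $\eta'=(K/\kappa)^{n/2}\eta$. By (c), every ball $b\subset B_j$ of radius at least $\kappa t_{j+1}$ satisfies
\begin{equation}\label{crude}
|V(\varphi_j,b)-p|\leq\eta'\Lambda_j,\qquad E(\varphi_j,b)\leq\eta'\Lambda_j .
\end{equation}
Together with (d), this gives $|p|\leq2\Lambda_j$. Define
$$\xi^0(x)=d_jt_j\Big[-\frac{|x-x_j|^2}{t_j^2}+\frac1{200K^\gamma\mu(B_j)}\int_{B_j}\Phi_e\Big(\frac{x-y}{t_{j+1}}\Big)d\mu(y)\Big].$$
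On $B_j$ the second term in the bracket lies in $[0,\frac1{40}]$, and $|\nabla\xi^0|+t_j|D^2\xi^0|\leq Hd_j$ for some $H=H(n,r,K)$.

Let $\xi_j$ solve $\cA\xi_j=\Delta\xi^0$ in $B_j$, with $\xi_j=\xi^0$ on $\partial B_j$. Then $\cA(\xi_j-\xi^0)=\Div((I-A)\nabla\xi^0)$. Proposition \ref{Ell}(1) and the energy estimate give
\begin{equation}\label{corr}
t_j^{-1}\sup_{B_j}|\xi_j-\xi^0|+\Big(\fint_{B_j}|\nabla(\xi_j-\xi^0)|^2\Big)^{1/2}\leq CH\delta\,d_j .
\end{equation}
Put $\varphi_{j+1}=\varphi_j+\xi_j$, and let $x_{j+1}$ minimize $\psi-\varphi_{j+1}$ over $\overline B_j$. By (a), $\xi_j(x_{j+1})\geq\xi_j(x_j)$, so
$$|x_{j+1}-x_j|^2/t_j^2\leq\tfrac1{40}+2CH\delta\leq\tfrac1{16}.$$
Thus $B_{j+1}\subset\frac12B_j$, and (a) holds for $j+1$.

With $C_*=2K^{2n}\kappa^{-n/2}$, set
\begin{align}
\beta_{j+1}&=\min\Big\{\beta_*,\ K^{1-2\gamma}\beta_j\frac{\mu(B_{j+1})}{\mu(B_j)}\Big\},\label{beta}\\
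\Lambda_{j+1}&=\Lambda_j\big(1+C_*\omega(B_j)+4\beta_j-5\beta_{j+1}\big).\label{Lambda}
\end{align}
Then $\frac34\Lambda_j\leq\Lambda_{j+1}\leq2\Lambda_j$. Apply \eqref{kernel}, keeping only the part of the integral with $y\in B_{j+1}$. On $B_{j+1}$ this gives
\begin{equation}\label{gain}
\Delta\xi^0\geq-\frac{2nd_j}{t_j}+\frac{4n\Lambda_j\beta_{j+1}}{t_{j+1}},\qquad e\cdot\nabla\xi^0\leq2d_j-5\Lambda_j\beta_{j+1}.
\end{equation}
The first inequality yields (b) for $j+1$. Property (c) follows from \eqref{decay} and \eqref{corr}:
$$E(\varphi_{j+1},B_{j+1})\leq\big(\tfrac14\eta+2K^n\delta+CK^nH\beta_*\big)\Lambda_j\leq\tfrac34\eta\Lambda_j .$$

For (d), let $x\in\frac12B_{j+1}$, $b=B(x,\kappa t_j)$ and $b'=B(x,\kappa t_{j+1})$. We have $\omega(b)\leq\kappa^{-n/2}\omega(B_j)$. So \eqref{decay} and (d) for $j$ give
\begin{equation}\label{old}
\|\varphi_j\|_{b'}\leq\Lambda_j(1+C_*\omega(B_j)).
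\end{equation}
Put $X=V(\varphi_j,b')$ and $Z=\nabla\xi^0(x)$. By \eqref{corr} and the bound on $D^2\xi^0$,
$$|V(\xi_j,b')-Z|+2K^nE(\xi_j,b')\leq CK^{2n}H\big(\kappa+(K/\kappa)^{n/2}\delta\big)d_j\leq d_j .$$
Hence
$$\|\varphi_{j+1}\|_{b'}\leq|X+Z|+2K^nE(\varphi_j,b')+d_j .$$
If $|X|\leq\Lambda_j/2$, then by \eqref{crude} the right side is at most $(\frac12+(H+1)\beta_*+2K^n\eta')\Lambda_j\leq\frac34\Lambda_j$. If $|X|>\Lambda_j/2$, then \eqref{crude} gives $\big|X/|X|-e\big|\leq4\eta'$, and by \eqref{gain}
\begin{align*}
|X+Z|&\leq|X|+\frac{X\cdot Z}{|X|}+\frac{|Z|^2}{2|X|}\leq|X|+e\cdot Z+(4\eta'H+H^2\beta_*)d_j\\
&\leq|X|+3d_j-5\Lambda_j\beta_{j+1}.
\end{align*}
With \eqref{old}, both cases give $\|\varphi_{j+1}\|_{b'}\leq\Lambda_{j+1}$. This closes the induction.

\emph{Step 4: the numbers $\Lambda_j$ are bounded.} Here $C_N$ denotes constants depending only on $n,r,N$. By \eqref{Lambda}, for every $J$,
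$$\log\frac{\Lambda_J}{\Lambda_0}\leq4\beta_0+C_*\sum_{j<J}\omega(B_j)-\sum_{j=1}^J\beta_j .$$
Let $m$ be the largest $j\leq J$ with $\mu(B_j)\geq t_j^{1-3\gamma}$, or $m=0$ if there is none. For $m<j\leq J$, the Poincar\'e inequality and $r-n=4\gamma-1$ give
$$\omega(B_j)\leq C\big(t_j^{r-n}\mu(B_j)\big)^{1/r}\leq Ct_j^{\gamma/r}.$$
Therefore $\sum_{j<J}\omega(B_j)\leq\delta m+C_N$.

Let $l$ be the number of $j\in\{1,\dots,m\}$ with $\beta_j=\beta_*$. The second entry of the minimum in \eqref{beta} is at most $K\beta_*$, so each such index loses at most a factor $K$. If $m\geq1$, it follows that
$$\beta_*\geq\beta_m\geq K^{-l}K^{(1-2\gamma)m}\beta_0\frac{\mu(B_m)}{\mu(B_0)}\geq K^{\gamma m-l}\frac{\beta_0}{\mu(B_0)} .$$
Thus $l\geq\gamma m-C_N$, and $\sum_{j=1}^J\beta_j\geq\beta_*\gamma m-C_N$. We finally require $C_*\delta\leq\beta_*\gamma$. Then $\Lambda_J\leq C_N$ for all $J$.

\emph{Step 5: conclusion.} Take $J$ with $t_J\sup|\nabla A|\leq1$, and put $x=x_J$, $\varphi=\varphi_J$. Proposition \ref{Ell}(2), rescaled to $B_J$, gives
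$$|\nabla\varphi(x)|\leq C\big(|V(\varphi_J,B_J)|+E(\varphi_J,B_J)\big)\leq3C\Lambda_J\leq\Gamma .$$
The local minimum and the bound on $\cA\varphi(x)$ come from (a) and (b). For the last assertion, note that $\sup|\xi_j|\leq2d_jt_j$, that $d_{j+1}t_{j+1}\leq2K^{-2\gamma}d_jt_j\leq\frac13d_jt_j$, and that $d_0\leq\frac16$. The minimum value in (a) rises by at most $\sup|\xi_j|$ at step $j$. Hence
$$(\psi-w)(x)\leq(\psi-w)(0)+2\sum_j\sup|\xi_j|\leq(\psi-w)(0)+1.\qedhere$$
\end{proof}

The second lemma approximates the score in $L^1(Q)$. Mollifying $\phi$ directly is not enough for this, because the density of $Q$ may be unbounded.

\begin{lemma}\label{Approx}
Let $1<r_1<r<n$, $P\in\cT_r$, $Q\in\cZ(P)$, and let $\Omega\subset M$ be open with compact closure. There are $\phi_k\in C^\infty(M)$ such that $\phi_k\to\phi$ uniformly on $\overline\Omega$,
$$\sup_k\int_\Omega|\nabla\phi_k|^{r_1}dv<\infty\qquad\text{and}\qquad\int_\Omega|\nabla\phi_k-\nabla\phi|\,dQ\to0 .$$
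\end{lemma}

\begin{proof}
By a partition of unity, it suffices to approximate $f=\vartheta\phi$, where $\vartheta\in C_c^\infty(D)$ and $D$ is a ball with compact closure in a chart.

Let $q=dQ/dv$, and let $\mathcal G$ be the Dirichlet Green function of $-\Delta$ on $D$. It satisfies $|\nabla_y\mathcal G(x,y)|\leq C|x-y|^{1-n}$ \cite{GW}. By \eqref{stein}, the function
$$q(x)+\int_Dg\big(\nabla_y\mathcal G(x,y),\nabla\phi(y)\big)\,dQ(y)$$
is harmonic in $D$, hence locally bounded. So $q\leq C\bar q$ near $\supp f$, where
$$\bar q(x)=\int|x-y|^{1-n}d\nu(y),\qquad d\nu=\big(1+q|\nabla\phi|+|\nabla f|^r\big)\mathbf 1_D\,dy .$$
The measure $\nu$ is finite, and the constants below may depend on its mass.

Put $\sigma=n-r_1$, so that $n-r<\sigma<n-1$. For large $\Lambda$, let $O$ be the set of $x$ such that $\nu(B(x,t))>\Lambda t^\sigma$ for some $t>0$. For $x\in O$, let $t_x$ be the largest radius at which equality holds. By Vitali's lemma there are disjoint balls $b_i=B(x_i,t_i)$, $t_i=t_{x_i}$, with $O\subset\bigcup5b_i$. Then $\sum t_i^\sigma\leq C/\Lambda$. Since $\nu(B(x_i,t))\leq\Lambda t^\sigma$ for $t\geq t_i$, and $\sigma<n-1$,
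$$\frac1{t_i}\int_{10b_i}\bar q\leq C\int\Big(\frac{t_i}{t_i+|y-x_i|}\Big)^{n-1}d\nu(y)\leq C\Lambda t_i^\sigma=C\nu(b_i).$$
Let $0\leq\chi_i\leq1$ vanish on $5b_i$, equal $1$ outside $10b_i$, and have $|\nabla\chi_i|\leq1/t_i$. Then $\chi=\inf_i\chi_i$ is a Sobolev function that vanishes on $O$, and
$$\int\bar q\,|\nabla\chi|\leq C,\qquad\int|\nabla\chi|^{r_1}\leq C/\Lambda,\qquad|\{\chi<1\}|\to0\quad(\Lambda\to\infty).$$

Given $0<\eps<1$, take a mollification $\tilde f$ of $f$ with $|f-\tilde f|\leq\eps$, and put $f^\sharp=\tilde f+\chi(f-\tilde f)$. Then $|f^\sharp-f|\leq\eps$, and $\int|\nabla f^\sharp|^{r_1}$ is bounded independently of $\eps$ and of large $\Lambda$. Also, for $\Lambda$ large,
$$\int q\,|\nabla f^\sharp-\nabla f|\leq C\eps+\int_{\{\chi<1\}}q\,|\nabla f-\nabla\tilde f|\leq2C\eps .$$

It remains to smooth $f^\sharp$. A ball $B(y,t)$ that meets the complement of $O$ has $\nu$-measure at most $\Lambda(2t)^\sigma$. By H\"older's inequality, for all $y$ and $t$,
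$$\int_{B(y,t)}\chi|\nabla f|\leq C_\Lambda\,t^{\,n-(n-\sigma)/r}.$$
The exponent exceeds $n-1$, so $\int|x-y|^{1-n}\chi|\nabla f|\,dx$ is bounded in $y$. It follows that $\nabla f^\sharp\in L^1(\bar q\,dx)$. Every mollification of $|x|^{1-n}$ is at most $C|x|^{1-n}$, so every mollification of $\bar q$ is at most $C\bar q$. Mollifiers are therefore uniformly bounded on $L^1(\bar q\,dx)$ and converge strongly to the identity there. A sufficiently fine mollification of $f^\sharp$ is the required approximation.
\end{proof}

\subsection{Proof of Theorem \ref{Full}}\label{PrfFull}

\begin{proof}
It suffices to show that $Q(h)\leq0$ for every $h\in C_c^\infty(M)$ with $P(h)<0$. Indeed, $P(h)=0$ then implies $Q(h)=0$, so $Q$ is a multiple of $P$ and hence equals $P$. Fix such an $h$.

\emph{Step 1: Lipschitz subsolutions are valid test functions.} Let $\tilde\phi$ be smooth, and let $\psi$ be Lipschitz with compact support. Suppose that $\Delta\psi\geq F:=h+g(\nabla\tilde\phi,\nabla\psi)$ on $M$. We claim that
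\begin{equation}\label{test}
Q(h)\leq\int|\nabla\tilde\phi-\nabla\phi|\,|\nabla\psi|\,dQ .
\end{equation}
Regard a neighbourhood of $\supp\psi\cup\supp h$ as an open subset of a closed Riemannian manifold, and put $\psi_t=e^{t\Delta}\psi$ there. Then $\Delta\psi_t\geq e^{t\Delta}F$. Along a sequence $t\to0$, we have $\nabla\psi_t\to\nabla\psi$ and $e^{t\Delta}F\to F$ boundedly and almost everywhere. Away from $\supp\psi$, $\psi_t\to0$ locally in $C^2$. Apply \eqref{stein} to $\psi_t$ times a nonnegative cutoff equal to $1$ near both supports. Dominated convergence gives $Q(F-g(\nabla\phi,\nabla\psi))\leq0$, which implies \eqref{test}.

\emph{Step 2: Stein's equation.} We find a smooth domain $\Omega\supset\supp h$ with compact closure, a number $\eps>0$, and $w\in H^1_0(\Omega)\cap C(\overline\Omega)$ such that
$$\cL_Pw=h+\eps\ \text{ weakly in }\Omega,\qquad w\geq4\ \text{ on }\supp h .$$
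If $M$ is compact, take $\Omega=M$ and $\eps=-P(h)$, and add a large constant to a solution.

Otherwise, exhaust $M$ by smooth domains $\Omega_m$, and solve $\cL_Pu_m=h$ in $H^1_0(\Omega_m)$. Put $\mathcal E_m=P(|\nabla u_m|^2)=-P(hu_m)$. By completeness, for each $a>0$ there is a compactly supported $f$ with $f=1$ on $\supp h$ and $|\nabla f|\leq a$. Testing with $f$ gives $|P(h)|\leq a\,\mathcal E_m^{1/2}$ for large $m$. Thus $\mathcal E_m\to\infty$. By the Poincar\'e inequality and Proposition \ref{Ell}(1) on a fixed domain, the oscillation of $u_m$ on $\supp h$ is at most $C(1+\mathcal E_m^{1/2})$. Hence
$$\mathcal E_m\leq|P(h)|\min_{\supp h}u_m+C(1+\mathcal E_m^{1/2}),$$
and the minimum tends to $+\infty$. Take $\Omega=\Omega_m$ with $m$ large, and then take $\eps$ small.

\emph{Step 3: smooth targets.} Let $\phi_k$ be smooth with $\phi_k\to\phi$ uniformly on $\overline\Omega$, and put $\cL_k=\Delta-g(\nabla\phi_k,\nabla\,\cdot\,)$. Solve $\cL_kw_k=h+\eps_k$ in $\Omega$. In the noncompact case take $\eps_k=\eps$ and zero boundary values, and extend $w_k$ by zero. In the compact case, solvability determines $\eps_k\to\eps$, and we give $w_k$ the same mean as $w$.

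The $w_k$ are smooth on $\overline\Omega$ and bounded in $H^1$. By Proposition \ref{Ell}(1) and uniqueness, $w_k\to w$ uniformly. So for large $k$ we have $\eps_k\geq\eps/2$ and $w_k\geq3$ on $\supp h$, and $\{w_k\geq1\}$ lies in a fixed compact set $S\subset\Omega$.

\emph{Step 4: case (C2).} Choose $\phi_k$ with $\nabla\phi_k\to\nabla\phi$ in $L^r(\Omega)$, and put $\psi_k=(w_k-1)_+$. By Proposition \ref{Sub}, $\cL_k\psi_k\geq h$ on $M$. By Proposition \ref{Ell}(2), $\nabla\psi_k$ is bounded in $L^p$ for every $p<\infty$. Since $1/r+1/s<1$, inequality \eqref{test} and H\"older's inequality give $Q(h)\leq0$.

\emph{Step 5: case (C1).} Lowering $r$ if necessary, fix $n-1<r_1<r<n$ and take $\phi_k$ from Lemma \ref{Approx}. For $x_0\in S$, use normal coordinates at $x_0$, dilated so that the ball of radius $t$ becomes the unit ball. With $g_{ij}$ the metric in normal coordinates and $G=\sqrt{\det(g_{ij})}$, put
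$$A=e^{\phi_k(x_0)-\phi_k}G\,(g^{ij}),\qquad\text{so that}\qquad\cA=t^2e^{\phi_k(x_0)-\phi_k}G\,\cL_k .$$
The $\phi_k$ are equicontinuous. We can therefore fix a small $t$, independent of $k$ and $x_0$, such that the ball lies in $\Omega$, $|A-I|\leq\delta(n,r_1)$, and $e^{\phi_k(x_0)-\phi_k}G\geq\frac12$. The other bounds in Lemma \ref{Contact} then hold for $A$ and $w_k$, with exponent $r_1$ and a fixed $N>4/(t^2\eps)$. Put $\ell=3\Gamma(n,r_1,N)/t$. This number does not depend on $k$.

We now use Perron's method with a gradient constraint. Let $\mathcal S_k$ be the set of Lipschitz functions $\psi$ on $M$ such that
$$0\leq\psi\leq(w_k-1)_+,\qquad|\nabla\psi|\leq\ell,\qquad\cL_k\psi\geq h\ \text{ on }\{\psi>0\}.$$
It contains $0$. By Proposition \ref{Sub}, it is closed under finite maxima and uniform limits. Being equicontinuous, it has a largest element $\psi_k$.

We claim that $\psi_k>w_k-3$ on $\overline\Omega$. If not, $\psi_k-w_k$ has a minimum value at most $-3$, attained at some $x_0$. Then $w_k(x_0)\geq3$, so $x_0\in S$. Lemma \ref{Contact} gives a point $x$ and, after adding a constant, a smooth $\varphi\leq\psi_k$ near $x$ with
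$$\varphi(x)=\psi_k(x)\leq w_k(x)-2,\qquad|\nabla\varphi(x)|<\ell,\qquad
\cL_k\varphi(x)\geq h(x)+\frac\eps2-\frac2{Nt^2}>h(x).$$
Put $\tilde\varphi=\varphi+\theta\big(\rho^2/2-d(\cdot,x)^2\big)$. If $\theta>0$ and then $\rho>0$ are small, we have $\cL_k\tilde\varphi\geq h$, $|\nabla\tilde\varphi|\leq\ell$ and $\tilde\varphi\leq w_k-1$ on $B(x,\rho)$. Also $\tilde\varphi<\psi_k$ near the boundary of this ball. Replacing $\psi_k$ by $\max(\psi_k,\tilde\varphi)$ on the ball gives an element of $\mathcal S_k$ that is larger at $x$. This contradiction proves the claim.

In particular $\psi_k>0$ on $\supp h$, so $\cL_k\psi_k\geq h$ on $M$ by Proposition \ref{Sub}. By \eqref{test} and Lemma \ref{Approx},
$$Q(h)\leq\ell\int_\Omega|\nabla\phi_k-\nabla\phi|\,dQ\longrightarrow0 .\qedhere$$
\end{proof}

\end{document}
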